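\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LIF}{\mathrm{LIF}}
\newcommand{\nA}[1]{\left\|#1\right\|_{A,\alpha}}

\title{Spike Train Quantization in the Alexiewicz Topology:\\
Resonance Is Unavoidable and\\ Leaky Integrate-and-Fire Is Optimally Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leaky integrate-and-fire (LIF) neuron with threshold $\vartheta$ quantizes spike trains in the leaky Alexiewicz norm. Moser and Lunglmayr observed that its worst-case response to a perturbation jumps as soon as the leakage becomes positive, and they called this a resonance. We ask whether a different quantizer could avoid it. The answer is no. For every positive finite leakage and every $r>0$, any map with bounded error into spike trains with amplitudes in $\vartheta\Z$ sends some inputs at distance at most $r$ to outputs at distance arbitrarily close to $r+\vartheta$, or more. The map may be non-causal or randomized, may place its spikes at arbitrary times, and may have an arbitrarily large error bound. LIF with reset-to-mod attains $r+\vartheta$ for all $r$ simultaneously, so no quantizer is more stable. In particular, the conjectured Lipschitz-style constant $2$ is correct for LIF and is the minimum over all quantizers. The proof combines a Ramsey argument with a phase-locking barrier. The optimality belongs to continuous time: on any fixed clock, a neuron with a slower leak reduces the excess over $\vartheta$ from order $r$ to at most $e^{-c/\sqrt r}$ as $r\to0$.
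\end{abstract}

\section{Introduction}
\label{s:intro}
The neurons of a spiking neural network (SNN) communicate by discrete events. Synaptic weights turn these events into impulses of arbitrary real size, so each neuron has to convert a real-valued spike train back into whole spikes. The usual model of this conversion is the leaky integrate-and-fire (LIF) neuron~\cite{Gerstner}. The conversion is discontinuous, and it matters how far a small disturbance of the input can move the output.

Moser and Lunglmayr~\cite{ML23} gave this question a geometric setting. They showed that LIF with threshold $\vartheta$, leakage $\alpha$ and {\it reset-to-mod} re-initialization is a quantizer with error below $\vartheta$ in a leaky version $\nA{\cdot}$ of the Alexiewicz norm. Thus an input perturbation of size $r$ moves the output by less than $r+2\vartheta$. They also studied the best constant in the Lipschitz-style bound
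\begin{equation}
\label{eq:ML}
\nA{\LIF_{\vartheta,\alpha}(\eta+\nu)-\LIF_{\vartheta,\alpha}(\eta)}
\le\gamma(\alpha)\left\lceil\nA{\nu}/\vartheta\right\rceil\vartheta .
\end{equation}
They found $\gamma(0)=\gamma(\infty)=1$, but $2\le\gamma(\alpha)\le3$ for every $0<\alpha<\infty$. They described this jump as a resonance and conjectured the value $2$. Later work extended the quantization bound to larger signal classes~\cite{ML24a} and compared LIF with other quantizers in terms of the number of spikes~\cite{ML24b,MWL25}. By that criterion LIF is not optimal in general when the leakage is positive~\cite{ML24b}. Sensitivity to uncertain neuron parameters is studied in~\cite{CR24}.

We ask whether the resonance is a defect of the neuron or a property of the space of spike trains. LIF is a greedy rule with a single state variable. A different encoder could read the whole input before it fires, shift its spikes in time, use a random dither, or accept a quantization error of many thresholds. It seems reasonable to expect that some of this freedom can be exchanged for stability.

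We prove that none of it can. For $0<\alpha<\infty$, the worst-case response of every bounded-error quantizer to perturbations of size $r$ is at least $r+\vartheta$, and that of LIF is exactly $r+\vartheta$. The statement about LIF is the easy half, and it already gives $\gamma(\alpha)=2$. Our main contribution is the lower bound for all quantizers. We are not aware of an earlier bound of this kind beyond the trivial value $\max\{r,\vartheta\}$.

Lower bounds that hold for all rounding schemes are known in other settings. Vander Woude et al.~\cite{VW22,VW23} bound the {\it number} of values that a rounding of $\R^d$ must take on some small ball, whereas we bound the {\it distance} between such values. Chowdhury et al.~\cite{CSA26} determine the least timestamp sensitivity of encoders that distribute events over time bins with real weights. The connection between rounding and parallel repetition of games appears in~\cite{FKO,KORW}. Our proof borrows three ideas: a standard product Ramsey lemma, see~\cite{GRS}; the mechanism of phase locking, which is classical for integrate-and-fire models~\cite{KHR}; and Verbitsky's use of the density Hales--Jewett theorem to turn one failure into almost certain failure~\cite{Verbitsky}.

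Section~\ref{s:prelim} introduces the notation. Section~\ref{s:which} defines quantizers and states the optimality theorem with its consequences. Section~\ref{s:resonance} proves the lower bound. Section~\ref{s:clock} shows that the answer changes when time is clocked. The proofs of the lemmas and of the clocked bounds are in the Appendix.

\section{Preliminaries}
\label{s:prelim}
Let $\Sp$ be the vector space of finite sums $\eta=\sum_k a_k\delta_{t_k}$ of Dirac impulses, with amplitudes $a_k\in\R$ and times $t_k\in\R$. For $\vartheta>0$, let $\Sp_\vartheta$ be the subgroup of spike trains with amplitudes in $\vartheta\Z$. For a leakage $\alpha\in[0,\infty]$, the {\it potential} and the {\it leaky Alexiewicz norm} of $\eta$ are
\begin{equation}
\label{eq:norm}
P_\eta(t):=\sum_{t_k\le t}a_k\,e^{-\alpha(t-t_k)},\qquad
\nA{\eta}:=\sup_t|P_\eta(t)|=\max_k|P_\eta(t_k)| .
\end{equation}
For $\alpha=\infty$ we read $P_\eta(t)$ as the amplitude of $\eta$ at $t$. For $\alpha<\infty$ and $t'\le t$, integration gives the charge balance
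\begin{equation}
\label{eq:balance}
P_\eta(t)-P_\eta(t')+\alpha\int_{t'}^{t}P_\eta(\tau)\,d\tau=\sum_{t'<t_k\le t}a_k .
\end{equation}

Write $[z]:=\operatorname{sgn}(z)\lfloor|z|\rfloor$ for truncation towards zero. Let $t_1<\dots<t_n$, and put $\beta_1:=0$ and $\beta_k:=e^{-\alpha(t_k-t_{k-1})}$ for $k\ge2$. The LIF neuron with {\it reset-to-mod}~\cite{ML23,ML24b} maps $\eta=\sum_ka_k\delta_{t_k}$ to $\LIF_{\vartheta,\alpha}(\eta):=\sum_kb_k\delta_{t_k}$, where $u_0:=0$ and
\begin{equation}
\label{eq:LIF}
z_k:=\beta_ku_{k-1}+a_k,\qquad b_k:=\vartheta\,[z_k/\vartheta],\qquad u_k:=z_k-b_k .
\end{equation}
Since $|u_k|<\vartheta$, inserting further times with amplitude zero does not change the output. The residuum $u_k$ is the potential of $\eta-\LIF_{\vartheta,\alpha}(\eta)$ at $t_k$. This gives the quantization bound of~\cite{ML23},
\begin{equation}
\label{eq:quant}
\nA{\LIF_{\vartheta,\alpha}(\eta)-\eta}<\vartheta .
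\end{equation}
By rescaling amplitudes we may assume $\vartheta=1$ in proofs. If $0<\alpha<\infty$, we may also assume $\alpha=1$ by rescaling time.

\section{Which Spike Train Quantizer Is the Most Stable?}
\label{s:which}
We want the class of competitors to be as large as possible. We therefore call a map $Q:\Sp\to\Sp$ a {\it quantizer} as soon as it meets two requirements.
\begin{center}
\fbox{\parbox{0.88\textwidth}{
{\it Postulate 1 (whole spikes):} $Q(\eta)\in\Sp_\vartheta$ for every $\eta\in\Sp$.\\[3pt]
{\it Postulate 2 (bounded error):} There is $C<\infty$ with $\nA{Q(\eta)-\eta}\le C$ for every $\eta\in\Sp$.
}}
\end{center}
We assume no causality, time invariance or measurability. The output may have spikes at times where the input has none, and $C$ need not be related to $\vartheta$. Stability is measured by the {\it error modulus}
\begin{equation}
\label{eq:modulus}
\omega_Q(r):=\sup\left\{\nA{Q(\eta)-Q(\eta')}:\ \eta,\eta'\in\Sp,\ \nA{\eta-\eta'}\le r\right\},\qquad r>0 .
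\end{equation}

\subsection{Output Deviations of the LIF Model}
For LIF, the possible output deviations can be described exactly. The proof is in Appendix~\ref{a:dev}.

\begin{lemma}[Output Deviations]
\label{lem:dev}
For $\alpha\in[0,\infty]$ and $r>0$,
\[
\left\{\LIF_{\vartheta,\alpha}(\eta)-\LIF_{\vartheta,\alpha}(\eta'):\ \nA{\eta-\eta'}\le r\right\}
=\left\{\mu\in\Sp_\vartheta:\ \nA{\mu}<r+\vartheta\right\}.
\]
Every $\mu$ on the right is obtained from inputs $\eta,\eta'$ that are supported on the spike times of $\mu$.
\end{lemma}

In particular, the constant $2\vartheta$ in the upper quasi-isometry bound of~\cite{ML23,MWL25} can be replaced by $\vartheta$.

\subsection{Optimality of the LIF Model}
Our main result is that one and the same quantizer minimizes the error modulus at every radius.

\begin{theorem}[LIF Is Optimally Stable]
\label{th:main}
Let $\vartheta>0$ and $\alpha\in[0,\infty]$. For every quantizer $Q$ and every $r>0$,
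\[
\omega_Q(r)\ \ge\ \omega_{\LIF_{\vartheta,\alpha}}(r)=
\begin{cases}
r+\vartheta, & 0<\alpha<\infty,\\[2pt]
\lceil r/\vartheta\rceil\,\vartheta, & \alpha\in\{0,\infty\}.
\end{cases}
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:quant}, LIF is a quantizer. So it suffices to show that the displayed value is an upper bound for LIF and a lower bound for every $Q$.

Let $\alpha\in\{0,\infty\}$. Then the norm takes only values in $\vartheta\Z$ on $\Sp_\vartheta$. The largest such value below $r+\vartheta$ is $\lceil r/\vartheta\rceil\vartheta$, so Lemma~\ref{lem:dev} gives the upper bound. The triangle inequality along the inputs $jr\delta_0$, $j=0,\dots,J$, gives $J\omega_Q(r)\ge Jr-2C$ for all $J$. Hence $\omega_Q(r)\ge r$. As $\omega_Q(r)$ is infinite or a multiple of $\vartheta$, the lower bound follows.

For $0<\alpha<\infty$, the upper bound is Lemma~\ref{lem:dev}. The lower bound follows from Theorem~\ref{th:res} below with $Q'=Q$ and $\varepsilon\to0$.
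\end{proof}

In analogy with~\eqref{eq:ML}, put $\gamma_Q:=\sup_{r>0}\omega_Q(r)/(\lceil r/\vartheta\rceil\vartheta)$. We have $r+\vartheta\le2\lceil r/\vartheta\rceil\vartheta$, with equality at $r=\vartheta$. This gives the following corollary.

\begin{corollary}[Resonance Constant]
\label{cor:gamma}
Let $0<\alpha<\infty$. Then $\gamma(\alpha)=2$ in~\eqref{eq:ML}, and $\gamma_Q\ge2$ for every quantizer $Q$.
\end{corollary}

Theorem~\ref{th:main} also shows that no network realizes a given linear map more stably than one neuron.

\begin{corollary}[Lower Bound for SNNs]
\label{cor:snn}
Let $0<\alpha<\infty$ and $w_1,\dots,w_d\in\R$. Let $F:\Sp^d\to\Sp_\vartheta$ be any map for which $\nA{F((\eta_i)_i)-\sum_iw_i\eta_i}$ is bounded. If $r_i\ge0$ and $\bar r:=\sum_i|w_i|r_i>0$, then
\[
\sup\left\{\nA{F((\eta_i+\nu_i)_i)-F((\eta_i)_i)}:\ \eta_i,\nu_i\in\Sp,\ \nA{\nu_i}\le r_i\right\}\ \ge\ \bar r+\vartheta .
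\]
Equality holds for $F((\eta_i)_i)=\LIF_{\vartheta,\alpha}(\sum_iw_i\eta_i)$.
\end{corollary}

\begin{proof}
The map $Q(\eta):=F((\operatorname{sgn}(w_i)\,r_i\,\eta/\bar r)_i)$ is a quantizer. A perturbation of $\eta$ of norm at most $\bar r$ changes the $i$-th channel by at most $r_i$. Now apply Theorem~\ref{th:main}. Equality for one neuron follows from Lemma~\ref{lem:dev}.
\end{proof}

By~\eqref{eq:quant} and induction over the layers, every output channel of a feed-forward network of $\LIF_{\vartheta,\alpha}$ neurons satisfies the hypothesis. The vector $(w_i)_i$ is then the corresponding row of the product of the weight matrices.

\section{Phase Locking and the Inevitability of Resonance}
\label{s:resonance}
We prove more than Theorem~\ref{th:main} needs. There is one finite list of purely excitatory input pairs such that every encoder fails on almost all of them. This remains true if the two members of a pair are given to different encoders.

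\begin{theorem}[Resonance Is Unavoidable]
\label{th:res}
Let $0<\alpha<\infty$, let $\vartheta,r,C,\varepsilon>0$ and let $0<p<1$. There is $\Delta_0>0$ such that for every $\Delta\in(0,\Delta_0]$ there is a finite nonempty list of pairs $(\eta,\eta')\in\Sp^2$ with the following properties.
\begin{itemize}
\item[(i)] In each pair, all spikes have positive amplitudes and times in $\Delta\Z$, and $\nA{\eta-\eta'}\le r$.
\item[(ii)] For any two maps $Q,Q':\Sp\to\Sp_\vartheta$, the fraction of pairs that satisfy all three inequalities
\begin{equation}
\label{eq:three}
\nA{Q(\eta)-\eta}\le C,\quad\nA{Q'(\eta')-\eta'}\le C,\quad\nA{Q(\eta)-Q'(\eta')}\le r+\vartheta-\varepsilon
\end{equation}
is less than $p$.
\end{itemize}
\end{theorem}

Consequently dithering does not help, even if both runs use the same random seed and the inputs are chosen without knowledge of it.

\begin{corollary}[Randomized Quantizers]
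\label{cor:random}
With the parameters of Theorem~\ref{th:res}, let $Q_\xi:\Sp\to\Sp_\vartheta$ depend on a random seed $\xi$ in such a way that the norms below are measurable. Suppose that $\Pr(\nA{Q_\xi(\eta)-\eta}>C)\le p$ for each $\eta$. Then there are fixed $\eta,\eta'$ with $\nA{\eta-\eta'}\le r$ and
\[
\Pr\left(\nA{Q_\xi(\eta)-Q_\xi(\eta')}>r+\vartheta-\varepsilon\right)\ge1-3p .
\]
\end{corollary}

\begin{proof}
Apply (ii) with $Q=Q'=Q_\xi$ and average over $\xi$. Some pair then satisfies~\eqref{eq:three} with probability at most $p$. Each of the first two inequalities fails with probability at most $p$.
\end{proof}

For the rest of this section let $\vartheta=\alpha=1$. The idea of the proof is as follows. A whole spike does not change a potential modulo $1$. The fractional part of an output potential is therefore a phase that is moved only by the leak. If two input potentials differ by a small constant for a long time, bounded error forces their output phases to drift apart, at least on average over many such pairs. On the other hand, a bound $r+1-\varepsilon$ on the output distance improves itself to a bound strictly below $r$ whenever the relative phase lies in a certain window. Rapidly oscillating test signals turn this improvement into a barrier that stops the drift.

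The difficulty is that the phases of a non-causal quantizer can depend on the test signals in an arbitrary way. We remove this dependence with the following standard lemma, see Appendix~\ref{a:aux}.

\begin{lemma}[Monochromatic Box]
\label{lem:box}
For all positive integers $L,q$ there is $N$ such that every coloring of $\{1,\dots,N\}^L$ with $q$ colors is constant on a set $\{c_1,c_1'\}\times\dots\times\{c_L,c_L'\}$ with $c_l\ne c_l'$ for all $l$.
\end{lemma}

\subsection{Test Signals}
\label{ss:test}
Decreasing $\varepsilon$ strengthens Theorem~\ref{th:res}, so assume $\varepsilon\le\min\{1,r\}$. Put
\[
\kappa:=\varepsilon/8,\qquad s:=r-\kappa>0,\qquad\zeta:=\frac{\kappa}{r+1},\qquad C_1:=C+1,\qquad m_0:=\frac{4C_1^2}{\kappa^2}.
\]
Then choose further constants in the following order.
\begin{enumerate}
\item Choose an integer $J$ with $J\kappa\ge4C_1+2$, and put $T:=2J$.
\item Choose $L$ so large that a binomial variable with parameters $(L,\frac12)$ is smaller than $m_0$ with probability less than $\zeta/(2T)$.
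\item Put $\Lambda:=J\kappa+sL+C_1$. Let $\mathcal K$ be the set of $\Lambda$-Lipschitz functions $\varphi:[0,T]\to\R$ with $|\varphi(0)|\le1$. By the Arzel\`a--Ascoli theorem, $\mathcal K$ can be partitioned into finitely many classes of diameter at most $\kappa$ in the supremum norm. Let $H$ be their number.
\item Take $N$ from Lemma~\ref{lem:box} for $L$ and $q=H^{J+1}$.
\end{enumerate}
It is essential that $H$ does not depend on $N$.

Divide $[0,T]$ into $2^{LN}$ intervals of equal length, and number them from $0$. The $LN$ binary digits of the number of the interval containing $t$ define functions
\[
g_{l,c}:[0,T]\to\{0,1\},\qquad1\le l\le L,\quad1\le c\le N .
\]
For uniformly distributed $t$ these are independent fair bits. Let $\chi:[0,T]\to[0,1]$ be continuous and piecewise linear, equal to $0$ at all endpoints of the intervals, and equal to $1$ outside a set of measure less than $\zeta/2$.

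For $v=(j,\mathbf i)$ in $V:=\{0,\dots,J\}\times\{1,\dots,N\}^L$, define the test signal
\begin{equation}
\label{eq:test}
f_{j,\mathbf i}(t):=\chi(t)\Big(j\kappa+s\sum_{l=1}^Lg_{l,i_l}(t)\Big).
\end{equation}
Each $f_v$ is Lipschitz, vanishes at $0$ and $T$, and takes values in $[0,J\kappa+sL]$.

We join $(j+1,\mathbf i)$ and $(j,\mathbf i')$ by an edge whenever $\mathbf i$ and $\mathbf i'$ differ in at most one coordinate. Let $\mathcal E$ be the set of these edges. Every vertex lies on an edge, every edge has one endpoint with even $j$ and one with odd $j$, and
\begin{equation}
\label{eq:close}
\sup_t|f_v(t)-f_{v'}(t)|\le\kappa+s=r\qquad\text{for }\{v,v'\}\in\mathcal E .
\end{equation}

\subsection{The Phase Barrier}
\label{ss:barrier}

\begin{proposition}[No Stable Quantization of the Test Signals]
\label{prop:core}
Let $B\in\R$. There is no family $(\psi_v)_{v\in V}$ in $\Sp_1$ whose potentials $y_v:=P_{\psi_v}$ satisfy, for all $t\in[0,T]$,
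\begin{align}
|y_v(t)-B-f_v(t)|&\le C_1&&\text{for all }v\in V,\label{eq:acc}\\
|y_v(t)-y_{v'}(t)|&\le r+1-8\kappa&&\text{for all }\{v,v'\}\in\mathcal E.\label{eq:stab}
\end{align}
\end{proposition}

\begin{proof}
Suppose that such a family exists.

\medskip\noindent{\bf Step 1: Making the phases nearly independent of $\mathbf i$.}
Define the phase of $v$ by
\[
\varphi_v(t):=\int_0^t\big(y_v(\tau)-B\big)\,d\tau-\big(y_v(0)-\lfloor y_v(0)\rfloor\big).
\]
By~\eqref{eq:balance}, $y_v(t)+\varphi_v(t)+Bt$ is an integer. Hence, for all $v,v'\in V$,
\begin{equation}
\label{eq:cong}
y_v(t)-y_{v'}(t)\equiv-\big(\varphi_v(t)-\varphi_{v'}(t)\big)\pmod 1 .
\end{equation}
By~\eqref{eq:acc} we have $|y_v-B|\le\Lambda$, so $\varphi_v\in\mathcal K$. Color $\mathbf i$ by the tuple of the classes of $\varphi_{0,\mathbf i},\dots,\varphi_{J,\mathbf i}$. Lemma~\ref{lem:box} gives a monochromatic box $\mathcal B=\prod_l\{c_l,c_l'\}$. From now on $\E$ denotes the average over $\mathbf i\in\mathcal B$. Then
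\begin{equation}
\label{eq:same}
|\varphi_{j,\mathbf i'}(t)-\E\,\varphi_{j,\mathbf i}(t)|\le\kappa\qquad\text{for all }\mathbf i'\in\mathcal B,\ 0\le j\le J,\ t\in[0,T].
\end{equation}
For $0\le j<J$, define the mean relative phase and its speed by
\[
\rho_j:=\E\,(\varphi_{j+1,\mathbf i}-\varphi_{j,\mathbf i}),\qquad D_j:=\E\,(y_{j+1,\mathbf i}-y_{j,\mathbf i}).
\]
Thus $\rho_j(t)-\rho_j(t')=\int_{t'}^tD_j(\tau)\,d\tau$, and $D_j\le r+1$ by~\eqref{eq:stab}.

\medskip\noindent{\bf Step 2: Exceptional times.}
Call the index $l$ {\it active} at time $t$ if $g_{l,c_l}(t)\ne g_{l,c_l'}(t)$, and let $m(t)$ be the number of active indices. For uniformly distributed $t$, the variable $m(t)$ is binomial with parameters $(L,\frac12)$, whichever box was selected. By the choice of $L$ and $\chi$, the set
\[
Z:=\{t\in[0,T]:\ \chi(t)<1\ \text{or}\ m(t)<m_0\}
\]
has measure $|Z|<\zeta$.

\medskip\noindent{\bf Step 3: The barrier.}
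We claim that
\begin{equation}
\label{eq:barrier}
t\notin Z\quad\text{and}\quad-\rho_j(t)\in[r-5\kappa,\,r-4\kappa]+\Z\qquad\Longrightarrow\qquad D_j(t)\le0 .
\end{equation}
Fix such $t$ and $j$. Let $\mathbf i,\mathbf i'\in\mathcal B$ differ in at most one coordinate. By~\eqref{eq:cong} and~\eqref{eq:same},
\[
y_{j+1,\mathbf i}(t)-y_{j,\mathbf i'}(t)\in[r-7\kappa,\,r-2\kappa]+\Z .
\]
A positive integer shift would give a value of at least $r+1-7\kappa$, which~\eqref{eq:stab} excludes. Therefore
\begin{equation}
\label{eq:gain}
y_{j+1,\mathbf i}(t)-y_{j,\mathbf i'}(t)\le r-2\kappa .
\end{equation}

Call $(\mathbf i,\mathbf i')\in\mathcal B^2$ a {\it descending pair} if $\mathbf i$ and $\mathbf i'$ differ in exactly one coordinate $l$, with $g_{l,i_l}(t)=1$ and $g_{l,i_l'}(t)=0$. Since $\chi(t)=1$, such a pair has $f_{j+1,\mathbf i}(t)-f_{j,\mathbf i'}(t)=r$. In terms of the errors $R_v:=y_v(t)-B-f_v(t)$, inequality~\eqref{eq:gain} becomes
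\begin{equation}
\label{eq:desc}
R_{j+1,\mathbf i}-R_{j,\mathbf i'}\le-2\kappa\qquad\text{for every descending pair.}
\end{equation}

Write $m=m(t)$, and let $U(\mathbf i)$ be the number of active $l$ with $g_{l,i_l}(t)=1$. There are $m|\mathcal B|/2$ descending pairs. A given $\mathbf i$ is the first member of $U(\mathbf i)$ of them and the second member of $m-U(\mathbf i)$ of them. Put $X:=2U/m-1$. Averaging~\eqref{eq:desc} over all descending pairs gives
\[
\E\big((1+X)R_{j+1,\mathbf i}\big)-\E\big((1-X)R_{j,\mathbf i}\big)\le-2\kappa .
\]
On $\mathcal B$ the variable $U$ is binomial with parameters $(m,\frac12)$. Hence $\E|X|\le(\E X^2)^{1/2}=m^{-1/2}$. Using $|R_v|\le C_1$ and $m\ge m_0$, we obtain
\[
\E\,(R_{j+1,\mathbf i}-R_{j,\mathbf i})\le-2\kappa+\frac{2C_1}{\sqrt m}\le-\kappa .
\]
Finally $f_{j+1,\mathbf i}(t)-f_{j,\mathbf i}(t)=\kappa$, so $D_j(t)=\kappa+\E\,(R_{j+1,\mathbf i}-R_{j,\mathbf i})\le0$. This proves~\eqref{eq:barrier}.

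\medskip\noindent{\bf Step 4: The relative phase cannot advance.}
We show that
\begin{equation}
\label{eq:lock}
\rho_j(T)-\rho_j(0)<2\qquad\text{for }0\le j<J .
\end{equation}
Otherwise, since $\kappa\le1$, the interval $[\rho_j(0),\rho_j(T)]$ contains an interval $[x,x+\kappa]$ with $x\in4\kappa-r+\Z$. Let $t''$ be the first time at which the continuous function $\rho_j$ equals $x+\kappa$. Let $t'$ be the last earlier time at which it equals $x$. On $[t',t'']$ we have $\rho_j\in[x,x+\kappa]$, so~\eqref{eq:barrier} applies there outside $Z$. This gives the contradiction
\[
\kappa=\int_{t'}^{t''}D_j(\tau)\,d\tau\le(r+1)|Z|<\kappa .
\]

\medskip\noindent{\bf Step 5: Bounded error forces it to advance.}
Summing~\eqref{eq:lock} over $j$ gives
\[
\int_0^T\E\,(y_{J,\mathbf i}-y_{0,\mathbf i})\,d\tau<2J=T .
\]
On the other hand, \eqref{eq:acc} and $\int_0^T\chi\ge T/2$ show that the same integral is at least
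\[
J\kappa\,\frac T2-2C_1T\ge T .
\]
This contradiction completes the proof.
\end{proof}

\subsection{From Test Signals to Spike Trains}
\label{ss:transfer}
After a constant is added, a Lipschitz signal is close to the potential of an excitatory spike train. The next lemma is proved in Appendix~\ref{a:aux}.

\begin{lemma}[Excitatory Realization]
\label{lem:real}
Let $K\ge1$, $T'>0$ and $0<\Delta\le1/(4K)$. To every $K$-Lipschitz function $f:[0,T']\to[0,K]$ one can assign a spike train $\eta_f$, with positive amplitudes and times in $\Delta\Z$, such that
\[
|P_{\eta_f}(t)-2K-f(t)|\le1\quad\text{on }[0,T'],\qquad
\|\eta_f-\eta_{\tilde f}\|_{A,1}\le\sup_t|f(t)-\tilde f(t)|
\]
for all such functions $f,\tilde f$.
\end{lemma}

Proposition~\ref{prop:core} with $\psi_v=Q(\eta_{f_v})$ already gives the lower bound in Theorem~\ref{th:main}. To pass from one bad pair to almost all pairs we follow Verbitsky~\cite{Verbitsky}. We use the density Hales--Jewett theorem of Furstenberg and Katznelson~\cite{FK}, which reads as follows.

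\begin{quote}
For every finite nonempty alphabet $\mathcal E$ and every $p>0$ there is $n$ such that every subset of $\mathcal E^n$ with at least $p|\mathcal E|^n$ elements contains a combinatorial line. Here a {\it combinatorial line} is a family of words $(W(e))_{e\in\mathcal E}$ for which there is a nonempty set $I$ of positions such that $W(e)$ has the letter $e$ at every position in $I$, and its other letters do not depend on $e$.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{th:res}]
Let $K\ge1$ bound the values and the Lipschitz constants of the finitely many $f_v$. Put $\Delta_0:=1/(4K)$ and let $\Delta\le\Delta_0$. Take $n$ from the density Hales--Jewett theorem for the edge set $\mathcal E$ and the density $p$.

For a word $W=(e_1,\dots,e_n)\in\mathcal E^n$, let $v_k$ be the even and $v_k'$ the odd endpoint of $e_k$. Concatenate $f_{v_1},\dots,f_{v_n}$ to a function on $[0,nT]$, and do the same with $f_{v_1'},\dots,f_{v_n'}$. Both functions are $K$-Lipschitz, because the test signals vanish at $0$ and $T$. Lemma~\ref{lem:real} turns them into spike trains $\eta_W$ and $\eta_W'$. Our list consists of the pairs $(\eta_W,\eta_W')$, $W\in\mathcal E^n$. Property (i) follows from~\eqref{eq:close} and Lemma~\ref{lem:real}.

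Suppose that (ii) fails for some $Q,Q'$. Then the words whose pairs satisfy~\eqref{eq:three} contain a combinatorial line $(W(e))_{e\in\mathcal E}$. Fix a position $k\in I$. The train $\eta_{W(e)}$ depends only on the even endpoint $v$ of $e$, and $\eta'_{W(e)}$ depends only on its odd endpoint $v'$. We may therefore define $\psi_v$ and $\psi_{v'}$ as the trains $Q(\eta_{W(e)})$ and $Q'(\eta'_{W(e)})$, translated so that the time $(k-1)T$ becomes $0$. This defines $\psi_v\in\Sp_1$ for every $v\in V$.

The first two inequalities in~\eqref{eq:three} and Lemma~\ref{lem:real} give~\eqref{eq:acc} with $B=2K$. The third gives~\eqref{eq:stab}. This contradicts Proposition~\ref{prop:core}.
\end{proof}

\section{Evaluation on a Fixed Clock}
\label{s:clock}
The time resolution $\Delta_0$ in Theorem~\ref{th:res} depends on $r$, $C$ and $\varepsilon$. We now fix the resolution first and let the perturbation become small. In this regime LIF is far from optimal.

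Let $\vartheta=1$, $0<\alpha<\infty$, $\Delta>0$ and $\beta:=e^{-\alpha\Delta}$. A {\it clocked quantizer} is a map that is defined on the spike trains supported in $\Delta\Z$ and satisfies Postulates 1 and 2 there. Let $\omega^\Delta_Q$ be the modulus~\eqref{eq:modulus} restricted to these inputs. Throughout the next theorem, errors and moduli are measured in $\nA{\cdot}$. The proof is in Appendix~\ref{a:clock}.

\begin{theorem}[Clocked Quantizers]
\label{th:clock}
Let $0<r<(1-\beta)/4$ and $\sigma:=r(1-\beta)$.
\begin{itemize}
\item[(a)] The neuron $Q=\LIF_{1,\alpha}$ has $\omega^\Delta_Q(r)\ge1+\beta r$.
\item[(b)] Define $\tilde\alpha\in(0,\alpha)$ by $e^{-\tilde\alpha\Delta}=1-2\sqrt\sigma$. The neuron $Q=\LIF_{1,\tilde\alpha}$ is a clocked quantizer with error below $2$, and
\[
\omega^\Delta_Q(r)\le\frac1{1-\beta^{1/(3\sqrt\sigma)}} .
\]
\item[(c)] Every clocked quantizer $Q$ has
\[
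\omega^\Delta_Q(r)\ge\frac1{1-\beta^{1/\sigma}}>1 .
\]
\end{itemize}
\end{theorem}

Thus, as $r\to0$ on a fixed clock, the least possible excess over one threshold lies between $e^{-c_1/r}$ and $e^{-c_2/\sqrt r}$. The constants $c_1,c_2>0$ depend only on $\beta$.

\begin{example}
Let $\beta=1/2$ and $r=1/1800$. The neuron whose leak matches the norm has modulus at least $1+1/3600$. The neuron with decay factor $29/30$ per step has modulus at most $1/(1-2^{-20})<1+10^{-6}$. If spike times are unrestricted, Theorem~\ref{th:main} shows that no quantizer has modulus below $1+1/1800$.
\end{example}

\section{Outlook and Conclusion}
\label{s:conclusion}
The resonance found in~\cite{ML23} is a property of whole spikes in the leaky Alexiewicz norm. For positive finite leakage, every quantizer adds a full threshold to some perturbations of every size, up to an arbitrarily small amount. LIF with {\it reset-to-mod} never adds more. Lookahead, free spike timing, randomization, additional layers and a larger error bound do not improve the worst case.

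Some questions remain open. The Ramsey argument gives an extremely small $\Delta_0$, and we do not know how fine a clock must really be before LIF is nearly optimal. We have not determined the correct power of $r$ in the exponent between parts (b) and (c) of Theorem~\ref{th:clock}. Finally, the barrier relies on the first-order balance~\eqref{eq:balance}, so the proof does not cover norms built from kernels with several time constants.

\appendix

\section{Proof of Lemma~\ref{lem:dev}}
\label{a:dev}
Let $\vartheta=1$. Write $\eta$ and $\eta'$ on common times $t_1<\dots<t_n$, and mark the quantities~\eqref{eq:LIF} of $\eta'$ by a prime. Let $x_k$ and $d_k$ be the potentials at $t_k$ of the input difference and of the output difference. With $d_0:=0$ we have
\begin{equation}
\label{eq:dk}
d_k=\beta_kd_{k-1}+b_k-b_k',\qquad d_k=x_k+u_k'-u_k .
\end{equation}

\paragraph{From left to right.}
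Assume $|x_k|\le r$ for all $k$. We show $d_k<r+1$ by induction. If $b_k\le b_k'$, the first identity gives $d_k\le\max\{d_{k-1},0\}<r+1$.

Now let $b_k>b_k'$. If $u_k'-u_k\ge1$, then $u_k'>0>u_k$, because both residua lie in $(-1,1)$. A nonzero residuum has the sign of the number that was truncated. So $z_k'>0>z_k$ and $b_k'\ge0\ge b_k$, a contradiction. Hence $u_k'-u_k<1$, and the second identity gives $d_k<r+1$.

Exchanging $\eta$ and $\eta'$ gives $|d_k|<r+1$ for each of the finitely many $k$.

\paragraph{From right to left.}
Let $\mu=\sum_k\mu_k\delta_{t_k}\in\Sp_1$ have potentials $d_k=P_\mu(t_k)$ with $|d_k|<r+1$. Let $x_k$ be the point of $[-r,r]$ nearest to $d_k$, so that $|x_k-d_k|<1$. Writing $y_+:=\max\{y,0\}$, set $u_0=u_0'=0$ and
\[
u_k:=(x_k-d_k)_+,\quad u_k':=(d_k-x_k)_+,\quad b_k:=(\mu_k)_+,\quad b_k':=(-\mu_k)_+ .
\]
Define the inputs by $a_k:=b_k+u_k-\beta_ku_{k-1}$ and $a_k':=b_k'+u_k'-\beta_ku_{k-1}'$. The numbers $b_k,b_k'$ are nonnegative integers and $u_k,u_k'\in[0,1)$, so the recursion~\eqref{eq:LIF} reproduces exactly these values. The output difference is $\mu$. By~\eqref{eq:dk}, the input difference has potential $d_k+u_k-u_k'=x_k\in[-r,r]$ at $t_k$. \qed

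\section{Proofs of Lemmas~\ref{lem:box} and~\ref{lem:real}}
\label{a:aux}
\begin{proof}[Proof of Lemma~\ref{lem:box}]
For $L=1$ take $N=q+1$. Suppose that $M$ works for $L-1$, and take $N>\max\{M,q^{M^{L-1}}\}$. Each value of the last coordinate induces a coloring of $\{1,\dots,M\}^{L-1}$. Two distinct values $c_L,c_L'$ induce the same coloring. The product of a monochromatic box for that coloring with $\{c_L,c_L'\}$ is monochromatic.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
For $0\le k\le\lfloor T'/\Delta\rfloor$ put $x_k:=2K+f(k\Delta)\in[2K,3K]$. Let $\eta_f:=\sum_ka_k\delta_{k\Delta}$ with $a_0:=x_0>0$ and $a_k:=x_k-e^{-\Delta}x_{k-1}$ for $k\ge1$. Since $1-e^{-\Delta}>\Delta/2$, we have
\[
a_k\ge2K(1-e^{-\Delta})-K\Delta>0\qquad(k\ge1).
\]
For $t\in[0,T']$ with $k\Delta\le t<(k+1)\Delta$, the potential is $x_ke^{-(t-k\Delta)}$. It differs from $2K+f(t)$ by at most $3K\Delta+K\Delta\le1$. The potential of $\eta_f-\eta_{\tilde f}$ at the spike time $k\Delta$ is $f(k\Delta)-\tilde f(k\Delta)$, which gives the norm bound.
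\end{proof}

\section{Proof of Theorem~\ref{th:clock}}
\label{a:clock}
\paragraph{Part (a).}
Let $k\ge1$ be the least integer with $\beta^k<r$. Then $\beta^k\ge\beta r$. The train $\delta_0+\delta_{k\Delta}$ has norm $1+\beta^k<1+r$. By Lemma~\ref{lem:dev}, it is the output difference of two clocked inputs at distance at most $r$.

\paragraph{Part (b).}
Put $h:=2\sqrt\sigma$ and $\tilde\beta:=1-h$. The assumption on $r$ says that $\beta<\tilde\beta<1$. Let $x_k$ and $\tilde x_k$ be the potentials of a clocked train $\eta$ at $k\Delta$ for the leakages $\alpha$ and $\tilde\alpha$. Then
\[
\tilde x_k-x_k=\tilde\beta(\tilde x_{k-1}-x_{k-1})+(\tilde\beta-\beta)x_{k-1}
=\beta(\tilde x_{k-1}-x_{k-1})+(\tilde\beta-\beta)\tilde x_{k-1}.
\]
Summing the two geometric series yields
\begin{equation}
\label{eq:equiv}
\|\eta\|_{A,\tilde\alpha}\le\frac{1-\beta}{h}\nA{\eta},\qquad\nA{\eta}\le2\|\eta\|_{A,\tilde\alpha}.
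\end{equation}
The second inequality and~\eqref{eq:quant} show that the error of $Q$ is below $2$.

Let $\eta,\eta'$ be clocked with $\nA{\eta-\eta'}\le r$. By~\eqref{eq:equiv}, $\|\eta-\eta'\|_{A,\tilde\alpha}\le\sigma/h=h/4$. Let $\mu=\sum_k\mu_k\delta_{k\Delta}$ be the output difference, and let $d_k$ be its potential at $k\Delta$ for the leakage $\tilde\alpha$. Lemma~\ref{lem:dev} gives $|d_k|<1+h/4$. Hence
\[
|\mu_k|=|d_k-\tilde\beta d_{k-1}|<(2-h)(1+h/4)<2,
\]
so $\mu_k\in\{-1,0,1\}$.

Suppose that two consecutive nonzero spikes of $\mu$ have the same sign, say $\mu_k=\mu_{k+\ell}=1$. Then $d_k>1-(1-h)(1+h/4)>3h/4$, while $1+\tilde\beta^\ell d_k=d_{k+\ell}<1+h/4$. Therefore $1-\ell h\le\tilde\beta^\ell<1/3$, which means
\[
\ell>G:=\frac2{3h}=\frac1{3\sqrt\sigma}.
\]

Cut $\mu$ between any two consecutive spikes of equal sign. The pieces are more than $G$ steps apart. The signs alternate within each piece, so its potential for the leakage $\alpha$ never exceeds $1$ in absolute value. At any time, the most recently started piece contributes at most $1$ in absolute value, and the $i$-th piece before it contributes at most $\beta^{iG}$. Thus $\nA{\mu}\le1/(1-\beta^G)$.

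\paragraph{Part (c).}
Let $Q$ have error at most $C$ and finite $\omega_Q^\Delta(r)$, and fix $w>\max\{1,\omega^\Delta_Q(r)\}$. For $x\in\R$, let $g(x)$ be the number in $(w-1,w]$ that is congruent to $-x$ modulo $1$. Put $\Gamma(x):=\int_0^xd\xi/g(\xi)$. This function is increasing and Lipschitz, and
\[
\Gamma(x+1)-\Gamma(x)=\lambda:=\ln\frac w{w-1}.
\]

Let $\nu$ be the train supported on $0,\Delta,\dots,(n-1)\Delta$ whose potential equals $r$ at these times. Then $\nA{\nu}=r$ and $\alpha\int_0^{n\Delta}P_\nu=n\sigma$. For $j\ge0$, let $y_j$ be the potential of $Q((j+1)\nu)-Q(j\nu)$, and put $\varphi_j(t):=\alpha\int_0^ty_j-y_j(0)$.

By~\eqref{eq:balance}, $y_j+\varphi_j$ is integer-valued. Together with $y_j\le w$, this gives $y_j\le g(\varphi_j)$. Between spikes, $\varphi_j$ is smooth and either constant or strictly monotone. Hence
\[
(\Gamma\circ\varphi_j)'=\frac{\alpha y_j}{g(\varphi_j)}\le\alpha
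\]
at all but finitely many points of $[0,n\Delta]$. Each increase of the argument by $1$ raises $\Gamma$ by $\lambda$, so
\[
\alpha\int_0^{n\Delta}y_j=\varphi_j(n\Delta)-\varphi_j(0)\le\frac{\alpha n\Delta}\lambda+1 .
\]

Sum over $0\le j<M$ and apply the error bound to $Q(M\nu)$ and $Q(0)$. This gives
\[
Mn\sigma-2C\alpha n\Delta\le M\Big(\frac{\alpha n\Delta}\lambda+1\Big).
\]
Divide by $Mn$ and let $M,n\to\infty$. We obtain $\lambda\le\alpha\Delta/\sigma$, that is, $w\ge1/(1-\beta^{1/\sigma})$. This holds for every $w>\max\{1,\omega^\Delta_Q(r)\}$, and the right-hand side exceeds $1$. The claim follows. \qed

\end{document}
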